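\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]

\newcommand{\pa}[1]{\left(#1\right)}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\proba}[1]{\mathbb{P}\!\left(#1\right)}
\newcommand{\esp}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\var}[1]{\operatorname{Var}\!\left(#1\right)}

\title{Bernstein's inequality for randomly permuted sums by pairing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sums along a uniform random permutation satisfy a Bernstein-type inequality,
which Albert derived from Talagrand's convex distance inequality. Other proofs
use martingales, couplings from Stein's method, or a modified logarithmic
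Sobolev inequality. This note gives a proof that needs only Jensen's
inequality, Markov's inequality and the bound $\cosh y\leq e^{y^2/2}$. The
centered sum, minus its variance term, is written as an average over $n$
pairings of the indices. For a fixed pairing, one coin toss per pair reduces
the problem to an inequality between two real numbers. Terms of both signs and
both tails are handled at once. The constants improve on those of Albert and of
Bercu, Delyon and Rio, and give an explicit bound for the critical value of a
permutation test of independence.
\end{abstract}

\section{Introduction and motivation}
\label{sct:intro}

Let $\{a_{i,j}\}_{1\leq i,j\leq n}$ be real numbers, not all zero, and let
$\Pi_n$ be a uniform random permutation of $\{1,\dots,n\}$. Throughout this
note,
\[
Z_n=\sum_{i=1}^n a_{i,\Pi_n(i)},\qquad
V=\frac1n\sum_{i,j=1}^n a_{i,j}^2,\qquad
M=\max_{1\leq i,j\leq n}\abs{a_{i,j}}.
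\]
Many permutation tests use a statistic of the form $Z_n$. The central limit
theorems of Wald and Wolfowitz \cite{WW44} and Hoeffding \cite{Hoe51} describe
its law for large $n$. To study a test at a fixed sample size and a small
level, one needs tail bounds instead.

For terms in $[0,1]$, Chatterjee \cite{Cha07} proved a Bernstein-type bound in
which $\esp{Z_n}$ plays the role of the variance. The next result
\cite[Theorem 4.3]{BDR15}, quoted here as in \cite{Alb19}, involves the
quadratic quantity $V$ and allows arbitrary signs. It was obtained with
martingales.

\begin{thm}[Bercu, Delyon and Rio, 2015]
\label{thm:BDR}
Set $\theta=\frac52\ln 3-\frac23\approx 2.08$. For every $t>0$,
\[
\proba{\abs{Z_n-\esp{Z_n}}\geq t}\leq
4\exp\pa{-\frac{t^2}{16(\theta V+Mt/3)}}.
\]
\end{thm}

The subject of this note is the main theorem of Albert
\cite[Theorem 2.1]{Alb19}.

\begin{thm}[Albert, 2018]
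\label{thm:Albert}
For every $x>0$,
\[
\proba{\abs{Z_n-\esp{Z_n}}\geq 2\sqrt{2Vx}+2Mx}\leq 16e^{1/16}e^{-x/16}.
\]
\end{thm}

Albert applies Talagrand's inequality for permutations \cite{Tal95} twice,
first to control the random sum of squares $\sum_i a_{i,\Pi_n(i)}^2$ and then
to control $Z_n$. The proof continues with a passage from the median to the
mean, and another from non-negative terms to general ones.

Several other routes lead to bounds of this kind. The method of exchangeable
pairs (Mackey et al.\ \cite{MJCFT14}; see also \cite[Theorem 3.7]{Han24})
gives a differential inequality for the Laplace transform, in which a random
variance term has to be controlled by a second argument. Polaczyk \cite{Pol23}
follows a similar two-stage scheme, starting from the modified logarithmic
Sobolev inequality for random transpositions, and goes on to a Bennett-type
bound. Goldstein and I\c{s}lak \cite{GI14} obtain a bound with the exact
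variance. Their differential inequality is short, but it relies on the bounded
zero bias coupling constructed in \cite{Gol05}. Cook, Goldstein and Johnson
\cite[Proposition 2.3(a) and Theorem 3.4]{CGJ18} treat symmetric non-negative
arrays, by proving a Bennett inequality for size biased couplings and then
constructing such a coupling. One can also reduce to independent summands with
the permanent inequality of Carlen, Lieb and Loss \cite{CLL06}, in which case
the work lies in that inequality.

The proof given here uses no functional inequality on the symmetric group, no
martingale, no biased distribution and no differential inequality. It needs no
separate estimate for the random sum of squares either. Its ingredients are
classical. Averaging over partitions of the indices and applying Jensen's
inequality is Hoeffding's device for $U$-statistics \cite[Section 5]{Hoe63}.
Symmetrizing a permutation by independent exchanges within pairs is an idea
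found in D\"umbgen \cite{Dum98}. Kim, Balakrishnan and Wasserman
\cite[Section 6]{KBW22} combine these two devices for permuted $U$-statistics,
and theirs is the closest earlier work in method. Absorbing the cost of a
random sign in a negative quadratic term is the idea behind offset Rademacher
processes \cite{LRS15}. The step that appears to be new is identity
\eqref{eq:average} below. It spreads the variance term $V$ over the pairings
together with the mean, so that each pair comes with the quadratic term that
cancels its own fluctuation.

Section \ref{sct:results} states the results, Section \ref{sct:test} draws a
consequence for independence testing, and Section \ref{sct:proofs} contains the
proofs. The whole proof of Theorem \ref{thm:Albert} is in Sections
\ref{sct:prooflm} to \ref{sct:proofthm}.

\section{Bernstein-type inequalities for permuted sums}
\label{sct:results}

\subsection{Control of the Laplace transform}

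The following lemma describes the effect of one coin toss on one pair of
indices.

\begin{lm}
\label{lm:two}
If $p$ and $q$ are real numbers with $\abs{p-q}\leq 1/2$, then
\begin{equation}
\label{eq:two}
\frac{e^{p-q-4q^2}+e^{q-p-4p^2}}{2}\leq 1.
\end{equation}
\end{lm}

Multiplying over the pairs and averaging over the pairings gives the central
estimate.

\begin{prop}
\label{prop:laplace}
For every real $\lambda$ with $\abs{\lambda}\leq 1/(8M)$,
\begin{equation}
\label{eq:laplace}
\esp{e^{\lambda(Z_n-\esp{Z_n})}}\leq e^{8\lambda^2V}.
\end{equation}
\end{prop}

\subsection{Concentration around the mean}

\begin{thm}
\label{thm:main}
For every $x>0$,
\begin{equation}
\label{eq:upper}
\proba{Z_n-\esp{Z_n}\geq 2\sqrt{2Vx}+2Mx}\leq e^{-x/4},
\end{equation}
and
\begin{equation}
\label{eq:main}
\proba{\abs{Z_n-\esp{Z_n}}\geq 2\sqrt{2Vx}+2Mx}\leq 2e^{-x/4}.
\end{equation}
\end{thm}

The event in \eqref{eq:main} is that of Theorem \ref{thm:Albert}, and
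$2e^{-x/4}\leq 16e^{1/16}e^{-x/16}$. Hence Theorem \ref{thm:Albert} follows.
The usual forms of Bernstein's inequality can be recovered as well.

\begin{coro}
\label{coro:forms}
For every $t>0$,
\begin{equation}
\label{eq:formV}
\proba{\abs{Z_n-\esp{Z_n}}\geq t}\leq 2\exp\pa{-\frac{t^2}{16(2V+Mt/3)}},
\end{equation}
and
\begin{equation}
\label{eq:formVar}
\proba{\abs{Z_n-\esp{Z_n}}\geq t}\leq
2\exp\pa{-\frac{t^2}{32\pa{\var{Z_n}+Mt}}}.
\end{equation}
\end{coro}

\emph{Comments:} Since $\theta>2$, inequality \eqref{eq:formV} implies Theorem
\ref{thm:BDR}. Inequality \eqref{eq:formVar} is \cite[Corollary 2.2]{Alb19}
with $32$ in place of $256$ and $2$ in place of $16e^{1/16}$. Taking $x/2$
instead of $x$ in \eqref{eq:main} implies the bound for non-negative terms in
\cite[Proposition 2.2]{Alb19}. Albert's intermediate inequalities around the
median are not needed, and are not reproved here. The argument does not give
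the optimal Gaussian constant of \cite{GI14}, nor the Poisson-type tails of
\cite{CGJ18,Pol23}.

\section{Application to independence testing}
\label{sct:test}

Let $\mathbb{X}_n=((X_i^1,X_i^2))_{1\leq i\leq n}$ be a sample of $n\geq2$
couples, let $\varphi$ be a bounded measurable real function, and set
$a_{i,j}=\varphi(X_i^1,X_j^2)$. The test studied in \cite[Section 3]{Alb19}
rejects the independence of the two coordinates at level $\alpha\in(0,1)$ when
\[
\frac1{n-1}\pa{\sum_{i=1}^n a_{i,i}-\frac1n\sum_{i,j=1}^n a_{i,j}}
>q_{1-\alpha}(\mathbb{X}_n).
\]
Here $q_{1-\alpha}(\mathbb{X}_n)$ is the $(1-\alpha)$-quantile of
$(Z_n-\esp{Z_n})/(n-1)$, computed with the sample held fixed. Inequality
\eqref{eq:upper} with $x=4\ln(1/\alpha)$ gives
\[
q_{1-\alpha}(\mathbb{X}_n)\leq\frac1{n-1}
\pa{\sqrt{\frac{32\ln(1/\alpha)}{n}\sum_{i,j=1}^n\varphi^2(X_i^1,X_j^2)}
+8\|\varphi\|_\infty\ln(1/\alpha)}.
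\]
(If all the $a_{i,j}$ vanish, the quantile is zero and the bound still holds.)
This is the first inequality of \cite[Proposition 3.1]{Alb19}, with explicit
constants. It is through that inequality that concentration enters Albert's
study of the second kind error rate.

\section{Proofs}
\label{sct:proofs}

\subsection{Proof of Lemma \ref{lm:two}}
\label{sct:prooflm}

Put $u=p-q$ and $v=p+q$. The two exponents in \eqref{eq:two} are
$-(u^2+v^2)\pm(u+2uv)$, so the left-hand side equals
$e^{-(u^2+v^2)}\cosh(u+2uv)$. Since $\abs{u}\leq1/2$, we have
$\abs{u+2uv}\leq\abs{u}+\abs{v}$, and therefore
\begin{equation}
\label{eq:uv}
(u+2uv)^2\leq 2(u^2+v^2).
\end{equation}
The bound $\cosh y\leq e^{y^2/2}$ now gives \eqref{eq:two}. \qed

\subsection{Proof of Proposition \ref{prop:laplace}}
\label{sct:proofprop}

Set $b_{i,j}=\lambda a_{i,j}$ and $c_{i,j}=b_{i,j}+8b_{i,j}^2$. Each $\Pi_n(i)$
is uniform on $\{1,\dots,n\}$, so
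\[
\frac1n\sum_{i,j=1}^n c_{i,j}=\lambda\esp{Z_n}+8\lambda^2V.
\]

\paragraph{First step: averaging over pairings.}
Read the indices modulo $n$. For $1\leq s\leq n$ and a permutation $\pi$,
define
\[
F_s(\pi)=\sum_{i=1}^n\pa{b_{i,\pi(i)}-c_{i,\pi(s-i)}}.
\]
For fixed $i$, the index $\pi(s-i)$ takes each value exactly once as $s$
varies. Hence
\begin{equation}
\label{eq:average}
\lambda\pa{Z_n-\esp{Z_n}}-8\lambda^2V=\frac1n\sum_{s=1}^nF_s(\Pi_n).
\end{equation}
By convexity of the exponential, it is enough to prove that
$\esp{e^{F_s(\Pi_n)}}\leq1$ for each $s$.

\paragraph{Second step: one coin toss per pair.}
Fix $s$. The involution $i\mapsto s-i$ splits the indices into fixed points and
disjoint pairs. A fixed point $i$ contributes $-8b_{i,\pi(i)}^2\leq0$ to
$F_s(\pi)$. For a pair $I=\{i,k\}$, put
\[
p_I=b_{i,\pi(i)}+b_{k,\pi(k)}\qquad\text{and}\qquad
q_I=b_{i,\pi(k)}+b_{k,\pi(i)}.
\]
The contribution of this pair to $F_s(\pi)$ is
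\[
p_I-q_I-8\pa{b_{i,\pi(k)}^2+b_{k,\pi(i)}^2}\leq p_I-q_I-4q_I^2.
\]
Exchanging the values $\pi(i)$ and $\pi(k)$ exchanges $p_I$ and $q_I$, and does
not affect the other pairs.

Let $\sigma$ be the random permutation, independent of $\Pi_n$, that transposes
each pair independently with probability $1/2$ and leaves the fixed points in
place. For every $\pi$,
\[
\esp{e^{F_s(\pi\circ\sigma)}}\leq
\prod_{I}\frac{e^{p_I-q_I-4q_I^2}+e^{q_I-p_I-4p_I^2}}{2}\leq1,
\]
by Lemma \ref{lm:two}, since $\abs{p_I-q_I}\leq4\abs{\lambda}M\leq1/2$. As
$\Pi_n\circ\sigma$ is again uniform, averaging over $\pi$ gives
$\esp{e^{F_s(\Pi_n)}}=\esp{e^{F_s(\Pi_n\circ\sigma)}}\leq1$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{sct:proofthm}

Let $t=2\sqrt{2Vx}+2Mx$, and define $\lambda$ by
$1/\lambda=4\sqrt{2V/x}+8M$. Then $0<\lambda\leq1/(8M)$ and
$8\lambda V\leq\sqrt{2Vx}$, so that
\[
t-8\lambda V\geq\sqrt{2Vx}+2Mx=\frac{x}{4\lambda}.
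\]
Markov's inequality and Proposition \ref{prop:laplace} give
\[
\proba{Z_n-\esp{Z_n}\geq t}\leq e^{-\lambda(t-8\lambda V)}\leq e^{-x/4},
\]
which is \eqref{eq:upper}. Adding the same bound for the array $\{-a_{i,j}\}$
gives \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{coro:forms}}

\paragraph{First step: another choice of $\lambda$.}
Suppose that \eqref{eq:laplace} holds for all $\abs{\lambda}\leq1/K$, where
$K>0$. For $\lambda=t/(16V+Kt)$,
\[
\lambda t-8\lambda^2V=\frac{t^2(8V+Kt)}{(16V+Kt)^2}\geq\frac{t^2}{32V+Kt},
\]
because $(8V+Kt)(32V+Kt)=(16V+Kt)^2+8VKt$. Markov's inequality, applied with
$\lambda$ and with $-\lambda$, yields
\begin{equation}
\label{eq:K}
\proba{\abs{Z_n-\esp{Z_n}}\geq t}\leq2\exp\pa{-\frac{t^2}{32V+Kt}}.
\end{equation}

\paragraph{Second step: proof of \eqref{eq:formV}.}
Inequality \eqref{eq:two} also holds whenever $\abs{p},\abs{q}\leq3/8$. Indeed,
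with the notation of Section \ref{sct:prooflm}, we then have
$\abs{u}+\abs{v}=2\max\{\abs{p},\abs{q}\}\leq3/4$. From
$(\abs{u}-2\abs{v})^2\geq0$ we get
\[
9\abs{uv}\leq(\abs{u}+\abs{v})(\abs{u}+4\abs{v})
\leq\tfrac34(\abs{u}+4\abs{v}).
\]
Thus $\abs{u+2uv}\leq(7\abs{u}+4\abs{v})/6$, and \eqref{eq:uv} follows from the
Cauchy--Schwarz inequality, as $(7^2+4^2)/6^2\leq2$. In Section
\ref{sct:proofprop} we have $\abs{p_I},\abs{q_I}\leq2\abs{\lambda}M$, so the
same proof gives \eqref{eq:laplace} for all $\abs{\lambda}\leq3/(16M)$.
Inequality \eqref{eq:K} with $K=16M/3$ is \eqref{eq:formV}.

\paragraph{Third step: proof of \eqref{eq:formVar}.}
We may assume that $Z_n$ is not constant, so that $n\geq2$. As in
\cite{BDR15,Alb19}, we use Hoeffding's centered array
\[
d_{i,j}=a_{i,j}-\frac1n\sum_{k=1}^na_{k,j}-\frac1n\sum_{l=1}^na_{i,l}
+\frac1{n^2}\sum_{k,l=1}^na_{k,l}.
\]
It satisfies $\sum_id_{i,\Pi_n(i)}=Z_n-\esp{Z_n}$ and $\abs{d_{i,j}}\leq4M$.
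Moreover, by \cite[Theorem 2]{Hoe51},
\[
\var{Z_n}=\frac1{n-1}\sum_{i,j=1}^nd_{i,j}^2\geq\frac1n\sum_{i,j=1}^nd_{i,j}^2.
\]
Proposition \ref{prop:laplace} allows us to apply \eqref{eq:K} to the array
$\{d_{i,j}\}$ with $K=32M$, which gives \eqref{eq:formVar}. \qed

\end{document}
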